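\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Mmax}{M_\epsilon}
\newcommand{\Mavg}{\bar{M}_\epsilon}
\newcommand{\Mrand}{\tilde{M}_\epsilon}
\newcommand{\Cavg}{\bar{C}_\epsilon}

\begin{document}

\title{A Square-Root Threshold for One-Shot Coding\\ at a Fixed Error Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The one-shot capacity of a discrete channel is the number of bits that a single use can carry with error probability at most $\epsilon$. Costa, Langberg and Barros characterized it exactly and showed that, for maximum error and $\epsilon<1/3$, it is NP-hard to compute. How much of it can an efficient algorithm attain, if it is given the transition matrix and may not exceed $\epsilon$? We answer this question for every fixed rational $\epsilon\in(0,1)$. If the average-error capacity is $C$, the greedy algorithm attains $\frac12C+\frac12\log\frac{2\epsilon}{1-\epsilon}-o(1)$ bits as $C\to\infty$. We prove that guaranteeing any fixed fraction of a bit more is NP-hard. For maximum error, the same threshold holds if the decoder may be randomized, whereas with deterministic decoders no constant fraction of the capacity can be guaranteed unless P${}={}$NP. Our construction also shows, unconditionally, that shared entanglement can asymptotically double the average-error one-shot capacity of a classical channel, which is the largest possible gain.
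\end{abstract}

\section{Introduction}

Shannon's capacity~\cite{shannon} describes a channel that can be used indefinitely, and it is the value of a convex program. When only one use is available, the corresponding quantity is the {\it one-shot capacity}, the logarithm of the size of the largest codebook that can be decoded with error probability at most $\epsilon$. Costa, Langberg and Barros~\cite{clb} expressed it through the independent sets of a graph (for maximum error) and through the sparse sets of a weighted graph (for average error). They also proved that the exact computation of the maximum-error capacity is NP-hard when $\epsilon<1/3$. This leaves open how large a codebook one can find efficiently.

Much is known if the error probability may be relaxed. The entropic bounds of~\cite{rww,wr} enclose the one-shot capacity between quantities evaluated at different error levels. The work closest to ours is that of Barman and Fawzi~\cite{bf}, who fix the number of messages and maximize the average probability of success. They show that a greedy algorithm comes within a factor $1-1/e$ of the optimum, and deduce from Feige's theorem on maximum coverage~\cite{feige} that a better factor is NP-hard (see~\cite{manurangsi} for tight running-time bounds for coverage). Their analysis also shows that raising the error from $\epsilon$ to $\epsilon+\Delta$ lets the greedy algorithm come within $\log(1/\Delta)+O(1)$ bits of the capacity.

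In this work we keep the error level fixed, as it is in~\cite{clb}. A short calculation from the greedy inequality of~\cite{bf} then guarantees only about the square root of the optimal number of codewords. Our main result is that this guarantee is optimal, including its leading constant, unless P${}={}$NP. The hardness theorems for coverage are too coarse for this purpose. They control the union of $k$ sets up to a small fraction of the universe, while we must control the union of about $\sqrt{k}$ sets up to a small fraction of {\it one set}.

For each fixed rational $\epsilon\in(0,1)$, and with $c=2\epsilon/(1-\epsilon)$, we obtain the following.
\begin{itemize}
\item {\it Threshold for Average Error:} If a codebook of size $k$ exists, one of size $\sqrt{ck}-O(1)$ can be found in polynomial time. Finding one of size $(1+\delta)\sqrt{ck}$ is NP-hard for every $\delta>0$.
\item {\it Cost of Exceeding the Threshold:} Under the Exponential Time Hypothesis, the latter task cannot be done in time $2^{k^\theta}$ for any $\theta<1/2$, even on channels of size polynomial in $k$. On such channels exhaustive search takes time $2^{O(\sqrt k\log k)}$.
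\item {\it Maximum Error:} With randomized decoders, the threshold is again $\sqrt{ck}$, up to factors $1\pm\delta$ for large $k$. With the deterministic decoders of~\cite{clb}, even $k^\delta$ codewords are NP-hard to find.
\item {\it Shared Entanglement:} If the largest codebook for average error has size $M$, entanglement allows at most $(1+o(1))M^2/c$ messages at the same error as $M\to\infty$. We construct channels that approach this bound, including its constant.
\end{itemize}

The hard channels are built from known ingredients. We start from a projection game~\cite{mr} and compose it with an extractor of linear degree~\cite{zuckerman}. Related compositions are used for the clique problem in~\cite{zuckerman} and for fortification in~\cite{fortification}. The channel outputs are a weighted form of Feige's partition systems~\cite{feige}. The idea of building channels from perfect quantum correlations comes from~\cite{clmw}. The new step is Lemma~\ref{le:loss}, which shows that if the game has small value, then {\it every} codebook of size about $\sqrt k$ suffers almost as much overlap as independent random sets would.

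Section~\ref{sec:problem} sets up the notation, and Section~\ref{sec:example} gives an elementary example in which the square root appears. Section~\ref{sec:average} states the main theorem and proves its algorithmic half. The hardness half occupies Section~\ref{sec:hard}. Maximum error and entanglement are treated in Sections~\ref{sec:max} and~\ref{sec:ent}, and Section~\ref{sec:conclu} closes the paper.

\section{Problem Statement}
\label{sec:problem}

A channel has finite alphabets $\X$ and $\Y$ and transition probabilities $W(y|x)$. Algorithms receive $W$ as a matrix of rational numbers. Throughout, $\epsilon\in(0,1)$ is a fixed rational number and
$$c=\frac{2\epsilon}{1-\epsilon}.$$
Logarithms are binary, $[k]=\{1,\dots,k\}$, and $t_+=\max\{t,0\}$. Our first definition follows~\cite{clb}.

\begin{definition}
A {\it codebook} is a nonempty set $S\subseteq\X$, and a {\it decoder} is a map $\gamma:\Y\to S$. The error of $x\in S$ is $\Pr(\gamma(Y)\ne x\,|\,X=x)$. We call $S$ {\it maximum-admissible} if some decoder makes all errors at most $\epsilon$, and {\it average-admissible} if some decoder makes their mean at most $\epsilon$. The largest sizes of such codebooks are $\Mmax$ and $\Mavg$, respectively. The {\it one-shot capacities} are $C_\epsilon=\log\Mmax$ and $\Cavg=\log\Mavg$.
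\end{definition}

Clearly $\Mmax\le\Mavg$. Deleting a codeword of largest error and handing its outputs to another codeword raises neither the maximum nor the mean error. Hence admissible codebooks exist in every size up to the largest one.

\begin{definition}
For $S\subseteq\X$, let $f(S)=\sum_y\max_{x\in S}W(y|x)$, with $f(\emptyset)=0$. The {\it loss} of $S$ is $\ell(S)=|S|-f(S)$.
\end{definition}

The loss is the smallest possible sum of the errors, and the maximum-likelihood decoder attains it. Thus $S$ is average-admissible if and only if $f(S)\ge(1-\epsilon)|S|$. All our examples use the following operation.

\begin{definition}
The {\it erased version} of $W$ outputs a new symbol $\bot$ with probability $\epsilon$, and otherwise acts as $W$.
\end{definition}

\begin{lemma}
\label{le:erase}
Let $\ell$ denote the loss in $W$. In the erased version of $W$, the following hold for every codebook $S$.
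\begin{itemize}
\item[(a)] $S$ is average-admissible if and only if $\ell(S)\le c/2$.
\item[(b)] If $\ell(S)=0$, then $S$ is maximum-admissible. If $S$ is maximum-admissible, then $\ell(S\setminus\{x\})=0$ for some $x\in S$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Erasure turns $f(S)$ into $\epsilon+(1-\epsilon)f(S)$. This is at least $(1-\epsilon)|S|$ exactly when $\ell(S)\le\epsilon/(1-\epsilon)$, which proves (a). If $\ell(S)=0$, only erasures need cause errors. Conversely, every codeword other than $x=\gamma(\bot)$ spends its entire allowance $\epsilon$ on the erasure, so it must be decoded without error in $W$.
\end{IEEEproof}

\section{Origin of the Square Root}
\label{sec:example}

By Lemma~\ref{le:erase}, an erased channel tolerates a constant total loss, whatever the size of the codebook. If each pair of codewords overlaps by about $1/k$, this allowance runs out after about $\sqrt k$ codewords. A variant of the channel used in the reduction of~\cite{clb} already shows the effect.

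\begin{example}
\label{ex:graph}
Let $G$ be a simple graph on $n$ vertices with independence number $\alpha$. The inputs are the vertices. On input $x$, the output is uniform over $n$ symbols, namely the edges at $x$ and $n-\deg(x)$ symbols private to $x$. We take the erased version of this channel.
\end{example}

\begin{lemma}
\label{le:graph}
The channel of Example~\ref{ex:graph} satisfies
$$\alpha\le\Mmax\le\alpha+1,\qquad \alpha\le\Mavg\le\sqrt{(c+1)n\alpha}.$$
Consequently, for every $\delta\in(0,1/2)$, it is NP-hard to approximate $\Mmax$ within a factor $|\X|^{1-\delta}$, or $\Mavg$ within a factor $|\X|^{1/2-\delta}$.
\end{lemma}

\begin{IEEEproof}
Before erasure, $\ell(S)=e(S)/n$, where $e(S)$ is the number of edges inside $S$. Lemma~\ref{le:erase} gives the first three inequalities, and shows that an average-admissible $S$ has $e(S)\le cn/2$. By Tur\'an's theorem,
$$\alpha\ge\frac{|S|^2}{2e(S)+|S|}\ge\frac{|S|^2}{(c+1)n},$$
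which gives the fourth.

For every $\delta>0$, it is NP-hard to approximate $\alpha$ within $n^{1-\delta}$~\cite{hastad,zuckerman}. The claim on $\Mmax$ follows at once. Suppose we can compute $\mu$ with $\mu\le\Mavg\le n^{1/2-\delta}\mu$, and put $g=\max\{1,\mu^2/((c+1)n)\}$. Then $g\le\alpha$. A maximum is at least the geometric mean, so $g\ge\mu/\sqrt{(c+1)n}$. Hence $\alpha\le\Mavg\le\sqrt{c+1}\,n^{1-\delta}g$, and $g$ approximates $\alpha$ within $n^{1-\delta/2}$ for large $n$.
\end{IEEEproof}

The example determines an exponent but leaves a factor $n^\delta$ undecided. The next two sections close this gap.

\section{The Case of Average Error Probability}
\label{sec:average}

We formulate the lower bound as a promise problem.

\begin{definition}
For $\delta>0$, the problem $\mathrm{Gap}(\delta)$ is to decide, given a channel and an integer $k\ge(1+\delta)^2c$, which of
$$\Mmax\ge k\qquad\text{and}\qquad\Mavg<(1+\delta)\sqrt{ck}$$
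holds, under the promise that one of them does.
\end{definition}

The first alternative implies $\Mavg\ge k$. We state it for maximum error so that the result applies to both criteria.

\begin{theorem}
\label{th:main}
Fix a rational $\epsilon\in(0,1)$.
\begin{itemize}
\item[(i)] A deterministic polynomial-time algorithm finds, for every channel, an average-admissible codebook of size greater than $\sqrt{c\Mavg}-(c+1)/2$.
\item[(ii)] For every $\delta>0$, $\mathrm{Gap}(\delta)$ is NP-hard, even if $k$ is required to exceed any given constant.
\end{itemize}
\end{theorem}

In bits, part (i) guarantees
$$\tfrac12\Cavg+\tfrac12\log\frac{2\epsilon}{1-\epsilon}-o(1)\qquad(\Cavg\to\infty).$$
A polynomial-time algorithm that guaranteed a fixed positive number of additional bits, on all channels of large capacity, would solve $\mathrm{Gap}(\delta)$ for some $\delta>0$. Part (i) also approximates $\Mavg$ within $O(\sqrt{|\X|})$, so the exponent $1/2$ in Lemma~\ref{le:graph} is optimal.

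The algorithm is the greedy one. Start from $S_0=\emptyset$ and, for $t<|\X|$, form $S_{t+1}$ by adding to $S_t$ a new input that maximizes $f$. Return the largest $S_t$ that is average-admissible. For use in Section~\ref{sec:ent}, we compare it with a wider class of schemes~\cite{matthews}.

\begin{definition}
A {\it non-signalling scheme} for $k\le|\X|$ messages is a conditional distribution $Z(x,i'|i,y)$, with $i,i'\in[k]$, such that $\sum_{i'}Z(x,i'|i,y)=p_i(x)$ does not depend on $y$ and $\sum_xZ(x,i'|i,y)=q_y(i')$ does not depend on $i$. Its average error is
$$1-\frac1k\sum_{i,x,y}W(y|x)Z(x,i|i,y).$$
\end{definition}

A codebook with a decoder is such a scheme, so the next lemma proves Theorem~\ref{th:main}(i). Inequality~\eqref{eq:greedy} and its iteration are due to Barman and Fawzi~\cite[Sec.~3.1]{bf}. We include the argument for completeness.

\begin{lemma}
\label{le:greedy}
If a non-signalling scheme sends $k$ messages with average error at most $\epsilon$, then the greedy algorithm returns more than $\sqrt{ck}-(c+1)/2$ codewords.
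\end{lemma}

\begin{IEEEproof}
Write $s=(1-\epsilon)k$ and $f_t=f(S_t)$. For $1\le t<|\X|$, let $g(y)=\max_{x\in S_t}W(y|x)$. Using $W(y|x)\le g(y)+(W(y|x)-g(y))_+$, we get
\begin{align}
s&\le\sum_{y,i}g(y)q_y(i)+\sum_{i,x}p_i(x)\sum_y\big(W(y|x)-g(y)\big)_+\nonumber\\
&\le f_t+k(f_{t+1}-f_t).\label{eq:greedy}
\end{align}
With $\rho=1-1/k$, this reads $s-f_{t+1}\le\rho(s-f_t)$. Since $f_1=1$, we have $s-f_1=s\rho-\epsilon$. Therefore, for $1\le m\le|\X|$,
$$f_m\ge s(1-\rho^m)+\epsilon\rho^{m-1}.$$
Substituting $1-\rho^m\ge\frac mk-\frac{m(m-1)}{2k^2}$ and $\rho^{m-1}\ge1-\frac{m-1}{k}$ gives
\begin{equation}
\label{eq:surplus}
f_m-(1-\epsilon)m\ge\frac{1-\epsilon}{2k}\big(ck-(m-1)(m+c)\big).
\end{equation}
Let $m=\lfloor\sqrt{ck}-(c-1)/2\rfloor$, which exceeds the claimed bound. If $m\le1$, the codebook $S_1$ suffices. Otherwise,
$$(m-1)(m+c)\le\big(m+(c-1)/2\big)^2\le ck.$$
In particular $m\le k\le|\X|$, and \eqref{eq:surplus} shows that $S_m$ is average-admissible.
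\end{IEEEproof}

\section{Complexity of Exceeding the Threshold}
\label{sec:hard}

We now prove Theorem~\ref{th:main}(ii). Each input of our channel will occupy a $1/k$ fraction of the output space. If a given formula is satisfiable, $k$ of these regions will be disjoint. If it is not, any $m\approx\sqrt k$ of them will have loss at least about $m^2/(2k)$. We begin with the two published results that we need.

\begin{definition}
A {\it projection game} consists of finite sets $U,V,A,B$, transition probabilities $\kappa(v|u)$ from $U$ to $V$, and maps $\pi_{uv}:A\to B$. Its {\it value} is the maximum, over labelings $\sigma:U\to A$ and $\tau:V\to B$, of the probability that $\pi_{uv}(\sigma(u))=\tau(v)$, where $u$ is uniform and $v$ has law $\kappa(\cdot|u)$.
\end{definition}

\begin{fact}[Moshkovitz and Raz~\cite{mr}]
\label{fa:mr}
For every $\eta>0$ there are fixed sets $A,B$ and a polynomial-time reduction from 3SAT formulas with $N$ clauses to projection games with $|V|\le|U|\le N^{1+o(1)}$. The value is $1$ if the formula is satisfiable, and at most $\eta$ otherwise.
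\end{fact}

This result is usually stated for a uniformly random edge of a bipartite multigraph, with a possibly partial map on each edge. To pass to our form, call a label of $u$ consistent if all maps at $u$ are defined on it and parallel edges agree on it. We may assume that every $u$ has a consistent label, since otherwise the formula is visibly unsatisfiable. Make each inconsistent label act as a fixed consistent one. This preserves value $1$ and never raises the value. Then delete isolated vertices and replace each $u$ by $\deg(u)$ copies. This makes $u$ uniform and keeps the value, because all copies have the same best response to $\tau$.

\begin{definition}
A map $E:[k]\times[D]\to U$ is a {\it $(\beta,\eta)$-extractor} if the following holds. Whenever a random $I\in[k]$ takes each value with probability at most $k^{-\beta}$, and $J\in[D]$ is uniform and independent of $I$, the pair $(J,E(I,J))$ is within total variation distance $\eta$ of the uniform distribution on $[D]\times U$.
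\end{definition}

\begin{fact}[Zuckerman~\cite{zuckerman}]
\label{fa:ext}
Fix $0<\beta'<\beta<1$ and $\eta>0$. For all large $k=2^n$ there is a $(\beta,\eta)$-extractor with $D=O(n)$ and range $\{0,1\}^{n'}$, where $n'\ge\beta'n$. It is computable in time polynomial in $n$.
\end{fact}

We apply Fact~\ref{fa:ext} with error $\eta/2$ and reduce the output modulo $|U|$, which adds at most $|U|/2^{n'}$ to the error. This yields a $(\beta,\eta)$-extractor into $U$ with $D=O(\log k)$ for every large power of two $k$ such that
\begin{equation}
\label{eq:k}
k^{\beta'}\ge2|U|/\eta.
\end{equation}

The channel hides the index of the input in a list of decoys, at a position that the labels determine.

\begin{definition}
\label{def:decoy}
Consider a projection game and a map $E:[k]\times[D]\to U$. For a {\it header} $z=(j,v)\in[D]\times V$, let
$$P(z|i)=\frac{\kappa(v|E(i,j))}{D},\qquad P(z)=\frac1k\sum_{i\in[k]}P(z|i).$$
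When $P(z)>0$, let $\nu_z(i)=P(z|i)/(kP(z))$, which is a distribution on $[k]$. The {\it decoy channel} is defined as follows:
\begin{itemize}
\item an input is a pair $x=(i,a)\in[k]\times A^D$, and $i$ is called its {\it index};
\item the channel draws a header $z=(j,v)$ from $P(\cdot|i)$ and computes the {\it slot} $b_x(z)=\pi_{E(i,j),v}(a_j)$;
\item it forms a list $h\in[k]^B$ by setting $h(b_x(z))=i$ and drawing all other entries independently from $\nu_z$;
\item the output is $(z,h)$.
\end{itemize}
\end{definition}

\begin{lemma}
\label{le:complete}
If the game has value $1$, the decoy channel has a codebook of size $k$ and loss $0$.
\end{lemma}

\begin{IEEEproof}
Let $\sigma,\tau$ attain value $1$. For each $i\in[k]$, use the input $(i,a)$ with $a_j=\sigma(E(i,j))$. Its slot is always $\tau(v)$, so the receiver recovers $i$ as $h(\tau(v))$.
\end{IEEEproof}

The next lemma is the core of the paper.

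\begin{lemma}
\label{le:loss}
Let $r\ge5$ be an integer and let $\eta=1/(2r^2)$. Suppose that the game has value at most $\eta$ and that $E$ is a $(\beta,\eta)$-extractor, with $0<\beta<1$. Then every codebook $S$ of size $m\le k$ in the decoy channel satisfies
$$\ell(S)\ge\min\left\{\frac{m}{k^{\beta}}-|B|,\ \frac{m^2}{2k}\Big(1-\frac3r-\frac{m}{3k}\Big)\right\}.$$
\end{lemma}

\begin{IEEEproof}
Consider the distribution $Q(z,h)=P(z)\prod_b\nu_z(h(b))$ on outputs. For $x=(i,a)$, let $R_x=\{(z,h):h(b_x(z))=i\}$. Since $P(z|i)=kP(z)\nu_z(i)$, the distribution $W(\cdot|x)$ equals $kQ$ on $R_x$ and vanishes elsewhere. Hence
\begin{equation}
\label{eq:union}
f(S)=kQ(R),\qquad\text{where }R=\bigcup_{x\in S}R_x,
\end{equation}
and $Q(R_x)=1/k$ for each $x$.

{\it Step 1: repeated indices.} Suppose that $\mu$ codewords share the index $i$. Their regions lie in the event that $i$ occurs in $h$, whose $Q$-probability is at most $|B|\sum_zP(z)\nu_z(i)=|B|/k$. Thus $f(S)\le|B|+m-\mu$, that is, $\ell(S)\ge\mu-|B|$. We may therefore assume that no index occurs more than $mk^{-\beta}$ times in $S$.

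{\it Step 2: the slots are spread out.} Send a uniformly random codeword $(I,a)\in S$, and let $p(z,b)$ be the joint law of the header and the slot. We construct a function $w$ such that
\begin{equation}
\label{eq:w}
\begin{gathered}
0\le w(z,b)\le\min\{p(z,b),\,P(z)/r\},\\
\textstyle\sum_{z,b}w(z,b)=1-1/r.
\end{gathered}
\end{equation}

The law $p$ arises from the triple $(J,u,a_J)$, where $J$ is uniform and $u=E(I,J)$, by drawing $v$ from $\kappa(\cdot|u)$ and setting $z=(J,v)$ and $b=\pi_{uv}(a_J)$. By Step~1, $(J,u)$ is within distance $\eta$ of uniform. Replace its law by the uniform one, keeping the conditional law of the label $a_J$ given $(J,u)$, and choosing this conditional law arbitrarily where it is undefined. The resulting law $p^*(z,b)$ is within distance $\eta$ of $p$. Its header marginal is
$$P^*(j,v)=\frac1{D|U|}\sum_u\kappa(v|u).$$
The extractor property, applied to a uniform index, shows that $P^*$ is also within distance $\eta$ of $P$.

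Fix $j$. Label each $u$ at random according to the conditional law above, and label each $v$ with a $b$ that maximizes $p^*((j,v),b)$. On average, these labelings win the game with probability $D\sum_v\max_bp^*((j,v),b)$, so this number is at most $\eta$. Averaging over $j$ gives
$$\sum_z\max_bp^*(z,b)\le\eta.$$
Call $z$ {\it good} if $P^*(z)>0$ and $\max_bp^*(z,b)\le P^*(z)/r$. The other headers have total $P^*$-probability at most $r\eta$. Define
$$\tilde p(z,b)=p^*(z,b)\min\{1,P(z)/P^*(z)\}$$
for good $z$, and $\tilde p(z,b)=0$ otherwise. Then $\tilde p\le p^*$ and $\tilde p(z,b)\le P(z)/r$. Moreover,
$$\sum_{z,b}\tilde p(z,b)=\sum_{z\text{ good}}\min\{P^*(z),P(z)\}\ge1-r\eta-\eta.$$
Since $(\tilde p-p)_+\le(p^*-p)_+$, the function $\min\{\tilde p,p\}$ has total mass at least $1-(r+2)\eta\ge1-1/r$. Scaling it down gives~\eqref{eq:w}.

{\it Step 3: spread slots overlap.} Let $\lambda=m/k\le1$, and fix $z$ with $P(z)>0$. Both $p$ and $w$ vanish on all other headers. Let $T_b$ be the set of indices of the codewords $x\in S$ with $b_x(z)=b$. Then $(z,h)\in R$ if and only if $h(b)\in T_b$ for some $b$. Under $Q$, the entries of $h$ are independent given $z$, so
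$$Q(R|z)=1-\prod_b(1-t_b),\qquad t_b=\nu_z(T_b).$$
By the definitions of $\nu_z$ and $p$,
$$t_b\le\sum_{\substack{x=(i,a)\in S\\ b_x(z)=b}}\frac{P(z|i)}{kP(z)}=\frac{\lambda p(z,b)}{P(z)}.$$
Put $s_b=\lambda w(z,b)/P(z)$, so that $0\le s_b\le\lambda/r$. On $[0,1]^B$, the function $1-\prod_b(1-t_b)$ has all partial derivatives in $[0,1]$. Since $w\le p$, it follows that
$$Q(R|z)\le1-\prod_b(1-s_b)+\lambda\sum_b\frac{p(z,b)-w(z,b)}{P(z)}.$$
By convexity, $(1-\lambda/r)^t\le1-t\lambda/r$ for $t\in[0,1]$. Taking $t=rs_b/\lambda$ for each $b$, we obtain
$$\prod_b(1-s_b)\ge(1-\lambda/r)^{\,r\sum_bw(z,b)/P(z)}.$$
When $z$ has law $P$, the last exponent has mean $r-1$ by~\eqref{eq:w}. Averaging over $z$ and applying Jensen's inequality gives
\begin{align*}
Q(R)&\le1-(1-\lambda/r)^{r-1}+\lambda/r\\
&\le\lambda-\binom{r-1}{2}\frac{\lambda^2}{r^2}+\binom{r-1}{3}\frac{\lambda^3}{r^3}\\
&\le\lambda-\Big(1-\frac3r\Big)\frac{\lambda^2}{2}+\frac{\lambda^3}{6},
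\end{align*}
where the second line is Bonferroni's inequality. By~\eqref{eq:union}, $\ell(S)=k(\lambda-Q(R))$, and the lemma follows.
\end{IEEEproof}

We next turn the bound on the loss into bounds on the size of a codebook.

\begin{lemma}
\label{le:sound}
For every $\delta>0$ there is an $\eta>0$ with the following property. Let $0<\beta<1/2$, let the game have value at most $\eta$, and let $E$ be a $(\beta,\eta)$-extractor. If $k$ is large enough in terms of $\epsilon,\delta,\beta$ and $|B|$, the erased decoy channel satisfies
$$\Mavg<(1+\delta)\sqrt{ck},\qquad\Mmax\le(|B|+2)k^\beta.$$
\end{lemma}

\begin{IEEEproof}
Choose $r\ge5$ with $(1+\delta)^2(1-3/r)>1$, and set $\eta=1/(2r^2)$. Let $m=\lfloor(1+\delta)\sqrt{ck}\rfloor$. As $k\to\infty$, the first term in Lemma~\ref{le:loss} tends to infinity, and the second tends to
$$\frac c2(1+\delta)^2\Big(1-\frac3r\Big)>\frac c2.$$
By Lemma~\ref{le:erase}(a), no codebook of size $m$ is average-admissible when $k$ is large. Hence $\Mavg<m$.

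Now let $m=\lceil(|B|+1)k^\beta\rceil$. For large $k$ we have $m\le k$, and both terms in Lemma~\ref{le:loss} are positive. By Lemma~\ref{le:erase}(b), no codebook of size $m+1$ is maximum-admissible. Hence $\Mmax\le m\le(|B|+2)k^\beta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}(ii)]
Fix $0<\beta'<\beta<1/2$ and take $\eta$ from Lemma~\ref{le:sound}. Given a formula with $N$ clauses, build the game of Fact~\ref{fa:mr}. Let $k$ be the least power of two that satisfies~\eqref{eq:k} and exceeds all the required constants. Then
\begin{equation}
\label{eq:size}
k\le N^{1/\beta'+o(1)}.
\end{equation}
Build the extractor, and output $k$ together with the erased decoy channel.

This channel has $k|A|^D$ inputs and at most $D|V|k^{|B|}+1$ outputs. Since $A$ and $B$ are fixed, $D=O(\log k)$ and $|V|\le k$, its matrix can be written down in time $k^{O(1)}$. If the formula is satisfiable, Lemmas~\ref{le:complete} and~\ref{le:erase}(b) give $\Mmax\ge k$. If it is not, Lemma~\ref{le:sound} gives $\Mavg<(1+\delta)\sqrt{ck}$.
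\end{IEEEproof}

One can solve $\mathrm{Gap}(\delta)$ by testing every codebook of size $\lceil(1+\delta)\sqrt{ck}\rceil$. On channels of size $k^{O(1)}$ this takes time $2^{O(\sqrt k\log k)}$. The Exponential Time Hypothesis, which implies that 3SAT with $N$ clauses cannot be solved in time $2^{o(N)}$~\cite{ipz}, leaves little room for improvement.

\begin{theorem}
\label{th:eth}
Assume the Exponential Time Hypothesis. For every rational $\epsilon\in(0,1)$, $\delta>0$ and $0<\theta<1/2$, no algorithm solves $\mathrm{Gap}(\delta)$ in time $2^{k^\theta}$ times a polynomial in the input size. This holds already for channels of size at most $k^d$, where $d$ depends on $\epsilon,\delta,\theta$.
\end{theorem}

\begin{IEEEproof}
Run the preceding reduction with $\theta<\beta'<\beta<1/2$. By~\eqref{eq:size}, $k^\theta\le N^{\theta/\beta'+o(1)}=o(N)$. Such an algorithm would therefore solve 3SAT in time $2^{o(N)}$.
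\end{IEEEproof}

\section{The Case of Maximum Error Probability}
\label{sec:max}

Under maximum error, a deterministic decoder must give the symbol $\bot$ to a single codeword. As Example~\ref{ex:graph} shows, the problem then inherits the hardness of independent set. Our reduction gives this in the following form, which extends the hardness theorem of~\cite{clb} from exact computation to every constant factor, and to $\epsilon\ge1/3$.

\begin{theorem}
\label{th:max}
For every rational $\epsilon\in(0,1)$ and every $\delta\in(0,1)$, it is NP-hard, given a channel and an integer $k\ge2$, to distinguish $C_\epsilon\ge\log k$ from $C_\epsilon\le\delta\log k$.
\end{theorem}

\begin{IEEEproof}
Use the reduction of Section~\ref{sec:hard} with $\beta<\min\{\delta,1/2\}$, and with $k$ so large that $(|B|+2)k^\beta\le k^\delta$. Apply the second bound of Lemma~\ref{le:sound}.
\end{IEEEproof}

Private randomness at the receiver restores the square root. Let $\Mrand$ be the largest size of a codebook for which some randomized decoder makes all errors at most $\epsilon$. Randomization does not reduce the optimal mean error, so $\Mmax\le\Mrand\le\Mavg$.

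\begin{theorem}
\label{th:rand}
Fix a rational $\epsilon\in(0,1)$ and $\delta>0$. Whenever $\Mrand$ is large enough in terms of $\epsilon$ and $\delta$, a deterministic polynomial-time algorithm finds a codebook of size at least $(1-\delta)(c\Mrand)^{1/2}$, together with a randomized decoder of maximum error at most $\epsilon$. The same task with $1+\delta$ in place of $1-\delta$ is NP-hard.
\end{theorem}

\begin{IEEEproof}
Hardness follows from Theorem~\ref{th:main}(ii) and $\Mmax\le\Mrand\le\Mavg$. For the algorithm, we use a per-codeword version of the linear program of~\cite{matthews}:
\begin{gather*}
\sum_xp_x=1,\qquad0\le\rho_{xy}\le p_x,\qquad\sum_x\rho_{xy}\le\frac1k,\\
\sum_yW(y|x)\rho_{xy}=(1-\epsilon)p_x.
\end{gather*}
This system is feasible for $k=\Mrand$. Indeed, let $p$ be uniform on an optimal codebook, let $\rho_{xy}$ be $p_x$ times the probability of decoding $y$ as $x$, and scale each row of $\rho$ down until the equality holds. We solve the system for the largest feasible $k\le|\X|$, and put $d_x(y)=\rho_{xy}/p_x$ on the support of $p$.

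Fix a rational $\zeta\in(0,1)$ with $\zeta\le\delta/3$ and $\zeta\epsilon<1-\epsilon$, and let $m=\lfloor(1-\zeta)\sqrt{ck}\rfloor$. For $x_1,\dots,x_m$ in the support of $p$, define
\begin{align*}
l_i&=\sum_{j<i}\sum_yW(y|x_i)\,d_{x_i}(y)\,d_{x_j}(y),\\
g_i&=\sum_{j\ne i}\sum_yW(y|x_i)\,d_{x_j}(y),\\
\Phi&=\frac{\sum_il_i}{(1-\zeta)\epsilon}+\frac{\sum_ig_i}{\zeta^2\epsilon m}.
\end{align*}
If the $x_i$ are drawn independently from $p$, then $\mathbb{E}\,d_{x_j}(y)\le1/k$ for each $y$. Hence
$$\mathbb{E}\sum_il_i\le\frac{(1-\epsilon)m^2}{2k}\le(1-\zeta)^2\epsilon,\qquad\mathbb{E}\sum_ig_i\le\frac{m^2}{k}.$$
It follows that $\mathbb{E}\,\Phi\le1-\zeta+m/(\zeta^2\epsilon k)\le1$ for large $k$. Each term of $\Phi$ involves only two of the $x_i$, so the method of conditional expectations finds a sequence with $\Phi\le1$ in polynomial time.

Discard the positions with $g_i>\zeta\epsilon$. There are at most $\zeta m$ of them. A position whose symbol is repeated has $g_i\ge1-\epsilon$ and is discarded. The survivors thus form a codebook of size at least $(1-\zeta)m\ge(1-\delta)\sqrt{ck}$, for large $k$.

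On receiving $y$, the decoder marks each surviving position $i$ independently with probability $d_{x_i}(y)$, and outputs the first marked codeword. If none is marked, it outputs $x_i$ with probability at least $l_i/((1-\zeta)\epsilon)$. This is possible because $\Phi\le1$.

Suppose that $x_i$ is sent. Position $i$ is marked with probability exactly $1-\epsilon$, and it is the first marked position with probability at least $1-\epsilon-l_i$. No position is marked with probability at least $\epsilon-g_i\ge(1-\zeta)\epsilon$, and this event adds at least $l_i$ to the probability of success. The error of $x_i$ is therefore at most $\epsilon$.
\end{IEEEproof}

\section{The Case of Shared Entanglement}
\label{sec:ent}

The decoy channel also yields an example that needs no complexity assumption. In an {\it entanglement-assisted scheme}, the two parties share a finite-dimensional quantum state. The sender obtains the channel input by a measurement that depends on the message. The receiver obtains its guess by a measurement that depends on the channel output. Every such scheme is non-signalling~\cite{matthews}. Let $\Mavg^*$ be the largest number $k\le|\X|$ of messages that such a scheme can send with average error at most $\epsilon$.

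\begin{theorem}
\label{th:ent}
Fix a rational $\epsilon\in(0,1)$. Every channel satisfies
$$\Mavg^*<\frac1c\Big(\Mavg+\frac{c+1}{2}\Big)^2.$$
For every $\delta>0$, there are channels with arbitrarily large $\Mavg$ such that
$$\Mavg^*>\frac{\Mavg^2}{(1+\delta)^2c}.$$
\end{theorem}

Thus the assisted capacity is at most $2\Cavg-\log c+o(1)$ as $\Cavg\to\infty$, and neither the factor $2$ nor the additive constant can be lowered. For general non-signalling schemes, such an example can be obtained by erasing the channel of~\cite[Sec.~3.3]{bf}. The point here is that entanglement suffices.

\begin{IEEEproof}
The upper bound restates Lemma~\ref{le:greedy}.

For the example, we start from the Mermin--Peres magic square game. The set $U$ consists of the rows and columns of a $3\times3$ array, and $v$ is a uniform cell of $u$. A label of $u$ is one of the four assignments of bits to its cells with even parity for a row, or odd parity for a column. The map $\pi_{uv}$ reads the bit in cell $v$. No array has all six parities, so the value is below $1$. However, two players who share a suitable state, and who see only $u$ and $v$ respectively, can always produce matching labels (see~\cite{chtw}).

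Take $\eta$ from Lemma~\ref{le:sound}. By Raz's theorem~\cite{raz}, the value of the $t$-fold parallel repetition of a game of value below $1$ tends to $0$ as $t\to\infty$. Fix a repetition of the magic square game with value at most $\eta$. It is again a projection game, and entangled players win it with certainty by playing each coordinate separately. Take $\beta'=1/4$, $\beta=1/3$ and any sufficiently large power of two $k$, and form the erased decoy channel. By Lemma~\ref{le:sound}, $\Mavg<(1+\delta)\sqrt{ck}$.

Let the parties share $D$ copies of the state that wins the game. To send $i\in[k]$, the sender answers the question $E(i,j)$ on the $j$th copy, for every $j$, obtains labels $a_j$, and transmits $(i,a)$. On output $((j,v),h)$, the receiver answers the question $v$ on the $j$th copy, obtains a label $b$, and guesses $h(b)$. Since $\kappa(v|E(i,j))>0$, we have $b=\pi_{E(i,j),v}(a_j)$ with certainty, and so $h(b)=i$. Only erasures cause errors. Hence $\Mavg^*\ge k>\Mavg^2/((1+\delta)^2c)$. Finally, $\Mavg\to\infty$ with $k$ by Lemma~\ref{le:greedy}.
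\end{IEEEproof}

\section{Conclusions}
\label{sec:conclu}

We asked how much of the one-shot capacity of~\cite{clb} can be attained efficiently when the prescribed error $\epsilon\in(0,1)$ may not be exceeded. Assuming P${}\ne{}$NP, the worst-case answer for average error and large capacity is one half of it, plus $\frac12\log\frac{2\epsilon}{1-\epsilon}$ bits. The same answer holds for maximum error with randomized decoders, while with deterministic decoders no constant fraction can be guaranteed.

The lower bounds rest on one family of channels, in which a codebook of size $k$ is available to parties who can win a given game. When the game has small value, every codebook of size about $\sqrt k$ has almost the overlap of a random one. Applied to a game that only entangled players can win, the same family determines the largest asymptotic gain in one-shot capacity that entanglement can bring at a fixed average error.

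\end{document}
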